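\documentclass[11pt,paper=a4,DIV=12,abstract=true]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}
\setkomafont{disposition}{\normalfont\bfseries}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Leb}{Leb}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\I}{\mathcal I}
\newcommand{\En}{\mathcal E}
\newcommand{\one}{\mathbf 1}
\newcommand{\dd}{\mathrm d}
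\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\allowdisplaybreaks

\title{{\Large On the Pathwise Continuity of Conditional Distributions\\ Given Gaussian Factors}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The conditional expectation of a payoff given a non-degenerate Gaussian stratification factor depends continuously on the factor in mean square.
We ask when it does so almost surely, and answer the question completely for stationary fields $(Y_t)_{t\in\R^N}$ of scalar factors.
With $d(t)=\norm{Y_t-Y_0}_2$, the process $t\mapsto\E[G\mid Y_t]$ has a continuous modification for every bounded $G$ if and only if the metric $d(s-t)$ is locally doubling and $\limsup_{t\to0}d(2t)/d(t)<2$.
In that case the same holds for every $G\in L^p$, $p>1$, and for the conditional distributions.
Otherwise there is an event of arbitrarily small probability whose conditional probability almost surely has supremum one on every open set of parameters.
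Thus continuity holds for factors of fractional roughness and fails for smooth ones.
The main tool is a maximal inequality of Doob type which requires neither stationarity, nor a Markov property, nor local nondeterminism.
\end{abstract}

\noindent\textbf{MSC 2020.} Primary 60G15; Secondary 60G17, 42B25, 91G60

\section{Introduction}\label{sec:intro}
Stratified Monte Carlo methods for a payoff $G$ often rest on a Gaussian factor $Y=\I(f)$, the Wiener integral of a deterministic integrand $f$.
What the factor reveals about the payoff is described by
\begin{equation*}
m_Y\coloneqq\E[G\mid Y],\qquad \mu_Y\coloneqq\mathcal L(G\mid Y),
\end{equation*}
and fine proportional stratification removes the variance $\Var(m_Y)$.
Since good factors are found numerically, \citet{AC} studied the stability of these objects.
For scalar factors, their Theorems~3.4 and~3.7 show that $f_n\to f\neq0$ implies $m_{\I(f_n)}\to m_{\I(f)}$ in $L^2$ and $\mu_{\I(f_n)}\to\mu_{\I(f)}$ in probability.
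These results take the place of the martingale convergence theorem, which does not apply because the $\sigma$-fields are not nested.
The martingale theorem, however, also gives almost sure convergence, and it comes with Doob's inequality.
This suggests the following question.
\emph{If the scenario is held fixed and the factor is moved, does the conditional distribution of the payoff move continuously?}

For general $\sigma$-fields, the condition of \citet{Fetter} gives convergence in mean but not almost surely \citep{Alonso}.
If the factors form a Markov process $(Y_t)$, then conditioning on $Y_t$ amounts to conditioning first on the past and then on the future, and Doob's inequality can be applied twice.
If they span a finite-dimensional space, then $m_Y$ is a weighted average over a hyperplane, and the question belongs to the theory of directional maximal operators.
In that theory the sets of \citet{Nikodym} and \citet{Falconer} rule out any bound over all directions, while lacunary directions in the plane are admissible \citep{NSW}.
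For the planar converse see \citet{Bateman}, \citet{HRS} and \citet{KLP}.
For $n$ arbitrary hyperplanes in a fixed dimension, \citet{DP} show that the weak $L^2$ norm is at most of order $\sqrt{\log n}$, and that this is sharp.
These results give no uniform bound for a continuous family such as the values of a fractional Brownian motion.

The question is also related to hitting probabilities.
A weak $L^2$ maximal inequality says that hitting distributions have bounded energy, so that the second moment method is sharp.
This is classical under Markov assumptions \citep{FS,BPP}.
For general Gaussian fields the standard upper bounds involve Hausdorff measures instead \citep{Xiao}, and the critical case is delicate even for single points \citep{Talagrand,HLX}.
We borrow from this literature the use of the hitting distribution as a test measure and Talagrand's idea of treating different scales as almost independent trials.

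A simple family shows what kind of answer to expect.
Let $B^H$ be a fractional Brownian motion, let $Z$ be an independent standard normal variable, and put $Y_n=Z+B^H_{1/n}$.
For $H=1$ this is the sequence $Z+W/n$ of \citet[Example~3.3]{AC}, and we shall see that $m_{Y_n}$ fails to converge almost surely for some digital payoff.
For every $H\in(0,1)$ the factors converge more slowly, and yet $m_{Y_n}\to m_Z$ almost surely for all $G\in L^p$, $p>1$.

We prove three results.
\begin{enumerate}[label=\Roman*.]
\item Almost sure continuity fails if the factors contain, at small scales, long approximate arithmetic progressions or large approximate regular simplices (Lemmas~\ref{lem:singular} and~\ref{lem:transfer}).
\item If a compact set of factors is doubling and its increments of very different sizes are almost uncorrelated, then a localised Doob inequality holds in $L^p$ for every $p>1$, and $m_Y$ and $\mu_Y$ have continuous modifications (Theorem~\ref{thm:maximal}).
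The range of $p$ is optimal.
\item For stationary fields, the two obstructions in I are the only ones.
This gives a necessary and sufficient condition on the covariance (Theorem~\ref{thm:stationary}).
It is a counterpart for conditional distributions of the criterion of \citet{Dudley} and \citet{Fernique}, and of the dichotomy of \citet{Belyaev}, for the sample paths of the field itself.
\end{enumerate}

Section~\ref{sec:setting} fixes the setting and constructs the counterexamples.
The maximal inequality is proved in Section~\ref{sec:maximal} and applied to stationary and fractional factors in Section~\ref{sec:applications}.
Section~\ref{sec:conclusion} records what remains open.

\section{Gaussian factors and obstructions to continuity}\label{sec:setting}
Let $\Lambda^2$ be a separable real Hilbert space and let $\I:\Lambda^2\to L^2(\Prob)$ be a linear isometry whose values are centred Gaussian.
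In \citet{AC}, $\I$ is the integral with respect to a continuous martingale with deterministic covariation.
We write $\norm{\cdot}_p$ for the norm of $L^p(\Prob)$ and $\gamma_r$ for the density of $\mathcal N(0,r^2)$; convolution with $\gamma_0$ is the identity.
A pseudometric space is \emph{doubling} if, for some $M$, every bounded subset is a union of $M$ sets of at most half its diameter.
This property is preserved by subsets, finite unions, bi-Lipschitz maps and powers of the metric.

The counterexamples are constructed in a scaling limit.
We call a centred Gaussian vector $\zeta=(\zeta_i)_{i\in I}$, with $I$ finite, \emph{$\delta$-singular} if there are $L>0$ and a Lipschitz function $\varphi:(\R/L\Z)\times\R^I\to[0,1]$ such that
\begin{equation}\label{eq:singular}
\E[\varphi(U,\zeta)]<\delta,\qquad
\E\Bigl[\max_{i\in I}\psi_i(U+\zeta_i)\Bigr]>1-\delta,\qquad
\psi_i(u)\coloneqq\E[\varphi(u-\zeta_i,\zeta)],
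\end{equation}
where $U$ is uniform on $\R/L\Z$ and independent of $\zeta$.

\begin{lemma}\label{lem:singular}
Let $W,W_0,W_1,\ldots$ be independent standard normal variables and let $\delta\in(0,1)$.
For all large $m$, the vectors $(iW)_{\abs i\le m}$ and $(W_i-W_0)_{1\le i\le m}$ are $\delta$-singular.
\end{lemma}

\begin{proof}
For the first vector we use Nikodym's theorem in the following form \citep{Falconer}: there is a null set $E\subset\R^2$ such that every $x\in\R^2$ lies on a line $\ell$ with $\ell\setminus\{x\}\subset E$.
Let $O\subset(\R/\Z)\times\R$ be an open set which contains the image of $E$ and has measure less than $\delta$ under the product of the uniform and standard normal laws.
Choose nonnegative Lipschitz functions $\varphi_j\uparrow\one_O$.
By Fubini's theorem, the line through $(u,w)$ can be $\R\times\{w\}$ only for a null set of $w$.
For almost every $(u,w)$ it follows that
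\begin{equation*}
\sup_{j}\ \sup_{v\in\R}\ \E[\varphi_j(u+vw-vW,W)]=1 .
\end{equation*}
By continuity, rational $v$ suffice.
Monotone convergence gives integers $j,L,m$ for which the maximum over $v\in\{i/L:\abs i\le m\}$ has mean greater than $1-\delta$.
Then $\varphi(u,\zeta)\coloneqq\varphi_j(u/L,\zeta_1)$ satisfies \eqref{eq:singular}.

For the second vector, choose $a$ with $\Prob(\abs{W_1-W_0}>a)<\delta/2$ and let $L>6a/\delta$.
Let $\varphi$ depend on $u$ only, with $\varphi=1$ on $[-2a,2a]$ and $\varphi=0$ outside $[-3a,3a]$, modulo $L$.
Then $\E[\varphi(U)]<\delta$ and $\psi_i>1-\delta/2$ on $[-a,a]$.
Almost surely, $U+W_i-W_0$ falls into $[-a,a]$ modulo $L$ for some $i\ge1$, so \eqref{eq:singular} holds for large $m$.
\end{proof}

\begin{lemma}\label{lem:transfer}
Let $Y^n_*$ and $Y^n_i$, $i\in I$, be factors with $\Var(Y_*^n)\to1$, and let $0<r_n\to0$.
Suppose that $\zeta^n\coloneqq((Y_i^n-Y_*^n)/r_n)_{i\in I}$ converges in law to a $\delta$-singular vector $\zeta$ and that $\Cov(\zeta^n,Y_*^n)\to0$.
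Then, for all large $n$, there is an event $B_n$ with
\begin{equation*}
\Prob(B_n)<2\delta,\qquad \E\Bigl[\max_{i\in I}\Prob(B_n\mid Y_i^n)\Bigr]>1-2\delta .
\end{equation*}
\end{lemma}

\begin{proof}
Put $G_n\coloneqq\varphi(Y_*^n/r_n,\zeta^n)$.
Since $Y_i^n=Y_*^n+r_n\zeta_i^n$, we also have $\Cov(\zeta^n,Y_i^n)\to0$.
Hence $\zeta^n$ is the sum of $o(1)Y_i^n$ and a Gaussian vector which is independent of $Y_i^n$ and whose covariance tends to that of $\zeta$.
As $\varphi$ is Lipschitz,
\begin{equation*}
\abs[\big]{\E[G_n\mid Y_i^n]-\psi_i(Y_i^n/r_n)}\le o(1)\,(1+\abs{Y_i^n}).
\end{equation*}
The same regression on $Y_*^n$ shows that $(Y_*^n/r_n\bmod L,\zeta^n)$ converges in law to $(U,\zeta)$.
Thus $\E[G_n]<\delta$ and $\E[\max_i\E[G_n\mid Y_i^n]]>1-\delta$ for large $n$.
The event $B_n\coloneqq\{G_n>1/2\}$ satisfies $2G_n-1\le\one_{B_n}\le2G_n$, which proves the claim.
\end{proof}

\begin{example}\label{ex:linear}
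Let $Z$ and $W$ be independent standard normal factors and let $Y_n=Z+W/n$.
The variables $Y_*^n=Y_n$ and $Y_i^n=Y_{n-i}$, $\abs i\le m$, satisfy the hypotheses of Lemma~\ref{lem:transfer} with $r_n=n^{-2}$ and $\zeta_i=iW$.
Given $\varepsilon\in(0,1)$, we obtain for each $k\geq1$ an event of probability less than $\varepsilon2^{-k}$ whose conditional probabilities given $Y_n$, $n\ge k$, have a supremum of mean greater than $1-\varepsilon2^{-k}$.
The union $B$ of these events satisfies
\begin{equation*}
\Prob(B)<\varepsilon,\qquad \limsup_{n\to\infty}\Prob(B\mid Y_n)=1\quad\text{almost surely},
\end{equation*}
although $\Prob(B\mid Y_n)\to\Prob(B\mid Z)$ in $L^2$.
The same argument applies near every point at which a curve of unit-variance factors has a nonzero derivative.
\end{example}

\section{Maximal inequalities for conditional expectations}\label{sec:maximal}
We first work in a translation-invariant model.
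Fix $D\in\mathbb N$, $H,\alpha\in(0,1)$ and $C_0\ge1$, and let $\rho(s,t)\coloneqq\abs{s-t}^H$, which is a metric on $\R^D$.
Let $T\subset\R^D$ be finite, and let $(X_t)_{t\in T}$ be a centred Gaussian field with
\begin{gather}
C_0^{-1}\rho(s,t)\le\norm{X_s-X_t}_2\le C_0\rho(s,t),\label{eq:size}\\
\abs{\Cov(X_s-X_t,X_{s'}-X_{t'})}\le C_0\,\rho(s,t)^{1+\alpha}\rho(s',t')^{1-\alpha}.\label{eq:decor}
\end{gather}
The factors will be $z+X_t$, with $z$ distributed according to Lebesgue measure.
Up to and including Lemma~\ref{lem:flat}, the constants $c,C>0$ may change from line to line and depend only on $D,H,\alpha,C_0$, unless indicated otherwise.
They never depend on $T$.
By Dudley's entropy bound and Gaussian concentration, $\omega(t,r)\coloneqq\max_{\rho(s,t)\le r}\abs{X_s-X_t}$ satisfies
\begin{equation}\label{eq:osc}
\Prob(\omega(t,r)>ar)\le2e^{-ca^2},\qquad\norm{\omega(t,r)}_p\le C\sqrt p\,r,\qquad a>0,\ p\ge1.
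\end{equation}

Points of $T\times\R$ are written $x=(t,y)$, $x'=(t',y')$, and so on.
All measures $\nu$ on $T\times\R$ considered below have finite mass $\abs\nu$ and Borel densities $\nu_t:\R\to[0,1]$.
For $\lambda,a>0$ we define the Gaussian and conical potentials
\begin{equation*}
K_\lambda\nu(x)\coloneqq\sum_{t'\in T}(\gamma_{\lambda\rho(t,t')}*\nu_{t'})(y),\qquad
U_a\nu(x)\coloneqq\int_{\{t'\ne t,\ \abs{y'-y}\le a\rho(t,t')\}}\frac{\nu(\dd x')}{\rho(t,t')},
\end{equation*}
and the energies $\En_\lambda(\nu,\nu')\coloneqq\int K_\lambda\nu\,\dd\nu'$ and $\En_\lambda(\nu)\coloneqq\En_\lambda(\nu,\nu)$.
The subscript is omitted when $\lambda=\lambda_0\coloneqq3C_0$.
Our first lemma shows that the width of the kernel matters little for the energy.

\begin{lemma}\label{lem:energy}
The form $\En$ is symmetric and positive semidefinite, and
\begin{equation*}
\En(\nu)\le C\int U_1\nu\,\dd\nu+C\abs\nu,\qquad\int U_a\nu\,\dd\nu\le Ca^3\En(\nu)\quad\text{for }a\ge1.
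\end{equation*}
\end{lemma}

\begin{proof}
Let $q_s$ be the density on $\R^D$ with characteristic function $t\mapsto\exp(-s\abs t^{2H})$.
It is comparable to $\min\{s^{-D/(2H)},s\abs\eta^{-D-2H}\}$ \citep{BG}, so that $q_{bs}\le Cb\,q_s$ for $b\ge1$.
Plancherel's theorem gives
\begin{equation*}
\En_\lambda(\nu)=\frac1{2\pi}\int_\R\int_{\R^D}\abs[\Big]{\sum_{t\in T}e^{it\cdot\eta}\,\widehat{\nu_t}(\xi)}^2q_{\lambda^2\xi^2/2}(\eta)\,\dd\eta\,\dd\xi,
\end{equation*}
also for signed $\nu$.
Hence $\En_\lambda$ is positive semidefinite, and $\En_{b\lambda}(\nu)\le Cb^2\En_\lambda(\nu)$ for $b\ge1$.
Since $U_a\nu\le CaK_{a\lambda_0}\nu$, the second inequality follows.
For $\varepsilon\in(0,1)$ and $r>0$,
\begin{equation*}
\gamma_{\varepsilon r}(y)\le(\varepsilon r)^{-1}\one_{\{\abs y\le r\}}+\varepsilon^{-1}e^{(1-\varepsilon^{-2})/2}\gamma_r(y).
\end{equation*}
The terms with $t'=t$ contribute at most $\abs\nu$ to any energy, and therefore
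\begin{equation*}
\En_1(\nu)\le C\varepsilon^{-2}\En_\varepsilon(\nu)\le C\varepsilon^{-3}\Bigl(\int U_1\nu\,\dd\nu+\abs\nu+e^{(1-\varepsilon^{-2})/2}\En_1(\nu)\Bigr).
\end{equation*}
For small $\varepsilon$ the last term can be absorbed on the left.
Finally, $\En(\nu)\le C\En_1(\nu)$.
\end{proof}

For a Borel set $S\subset T\times\R$, consider the random variable
\begin{equation*}
h_S\coloneqq\Leb\{z\in\R:(t,z+X_t)\in S\text{ for some }t\in T\}.
\end{equation*}
For $p\in[1,\infty)$, let $\mathcal M_p$ be the set of finite measures with $\nu(S)\le\norm{h_S}_p$ for all $S$.
This class is closed under restriction.
Taking $S\subset\{t\}\times\R$ shows that its elements have densities bounded by one.
Consequently,
\begin{equation}\label{eq:apriori}
\Gamma_p\coloneqq\sup_{0\ne\nu\in\mathcal M_p}\frac{\En(\nu)}{\abs\nu}\le\#T\qquad\text{for every }p.
\end{equation}
Our aim is to bound $\Gamma_1$ independently of $T$, which we do by comparing $\Gamma_p$ with $\Gamma_{2p}$.

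\begin{lemma}\label{lem:basic}
Let $p\in[1,\infty)$ and let $S\subset T\times\R$ be Borel.
\begin{enumerate}[(a)]
\item If the sections of $S$ have finite Lebesgue measure, then $S$ carries some $\nu\in\mathcal M_p$ with $\abs\nu=\norm{h_S}_p$.
\item If $K\nu'\ge\theta>0$ on $S$, then $\norm{h_S}_p\le\Gamma_p\En(\nu')/\theta^2$.
\item If $\nu\in\mathcal M_p$, $t\in T$ and $I$ is an interval of length $r$, then $\nu(\{t':\rho(t,t')\le r\}\times I)\le C\sqrt p\,r$.
In particular, $\int_{\{\rho(t,t')\le r\}}\gamma_{\lambda_0r}(y'-y)\,\nu(\dd x')\le C\sqrt p$ for every $y$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), choose a random variable $\chi\ge0$ with $\norm\chi_{p/(p-1)}=1$ and $\E[\chi h_S]=\norm{h_S}_p$.
Order $T$, and let $\tau$ be the first $t$ with $(t,z+X_t)\in S$, if there is one.
Let $\nu$ be the image of $\chi\,\dd z\,\dd\Prob$ under $(\tau,z+X_\tau)$, restricted to the set on which $\tau$ is defined.
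Then $\abs\nu=\norm{h_S}_p$ and $\nu(S')\le\E[\chi h_{S'}]\le\norm{h_{S'}}_p$ for all $S'$.

In (b), the sections have finite measure because $K\nu'(t,\cdot)$ is integrable.
The measure from (a) satisfies $\theta\abs\nu\le\En(\nu',\nu)\le(\En(\nu')\Gamma_p\abs\nu)^{1/2}$.

For the set in (c) we have $h\le r+2\omega(t,r)$, so \eqref{eq:osc} applies.
The last assertion follows by summing over intervals of length $r$.
\end{proof}

For $t\ne t'$, the \emph{level} $k(t,t')$ is the integer $k$ with $2^{-k}<\rho(t,t')\le2^{1-k}$.
The next lemma says that a path through $x$ is very likely to pass close to a substantial mass, provided that $x$ receives potential from many separated ranges of levels.

\begin{lemma}\label{lem:blocks}
Let $x=(t,y)$, $\theta>0$ and $b\ge1$.
Let $J_1<\dots<J_n$ be finite intervals of integers, with at least $g$ integers between any two of them, and put $r_i\coloneqq2^{-\max J_i}$.
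Let $\nu^i$ be carried by $\{x':k(t,t')\in J_i,\ \abs{y'-y}\le\rho(t,t')\}$, and suppose that
\begin{gather}
\theta/b\le\int\rho(t,t')^{-1}\,\nu^i(\dd x')\le b\theta,\label{eq:block1}\\
\int_{\{\rho(t',t'')\le\rho(t,t')\}}\gamma_{\lambda_0(\rho(t',t'')\vee r_i)}(y''-y')\,\nu^i(\dd x'')\le b\theta\quad\text{for $\nu^i$-almost every }x'.\label{eq:block2}
\end{gather}
There are constants $c,C$, depending also on $b$, such that for $g\ge Cn$ the variables
\begin{equation*}
F_i\coloneqq\int\gamma_{r_i}(y+X_{t'}-X_t-y')\,\nu^i(\dd x')
\end{equation*}
satisfy $\Prob(\max_iF_i\le c\theta)\le2e^{-cn}$.
\end{lemma}

\begin{proof}
We begin by thinning the measures, which only decreases the $F_i$.
Fix an integer $L$ with $C_0^32^{(1-L)\alpha}\le1/2$.
By \eqref{eq:size} and \eqref{eq:decor}, two increments whose $\rho$-lengths have ratio at most $2^{1-L}$ have correlation at most $1/2$ in absolute value.
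For each $k$, partition $\{t':k(t,t')=k\}$ into at most $C$ sets of $\rho$-diameter at most $2^{-k-L}$, and retain the one which contributes most to \eqref{eq:block1}.
Then retain, for each $i$, the residue class of levels modulo $L$ which contributes most.
The hypotheses remain valid with a larger $b$.

To a point $x'$ charged by $\nu^i$ we attach the variable $V'\coloneqq X_{t'}-X_t+r_i\xi'$, using a new independent standard normal $\xi'$ for each occurrence of a point.
A mixed moment $\E[\prod_iF_i^{e_i}]$ with $e_i\in\{0,1,2\}$ is then the integral, with respect to $\bigotimes_i(\nu^i)^{\otimes e_i}$, of the joint density of these variables at the values $y'-y$.
Write $\rho'=\rho(t,t')$, $\rho''=\rho(t,t'')$ and $\bar\rho=\rho(t',t'')\vee r_i$.
For the variables belonging to the index $i$, we use the following coordinates and weights.
\begin{center}
\begin{tabular}{lll}
 & coordinates & weight\\[2pt]
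one point & $V'/\rho'$ & $1/\rho'$\\
two points of different levels & $(V'/\rho',\ V''/\rho'')$ & $1/(\rho'\rho'')$\\
two points of the same level & $(V'/\rho',\ (V''-V')/\bar\rho)$ & $\gamma_{\lambda_0\bar\rho}(y''-y')/\rho'$
\end{tabular}
\end{center}
By \eqref{eq:block1} and \eqref{eq:block2}, the weight has integral at most $C\theta^{e_i}$.
Each coordinate has variance in $[C_0^{-2},3C_0^2]$.
Within a pair, the parts coming from $X$ have correlation at most $1/2$ in absolute value, by the thinning, and the parts coming from $\xi',\xi''$ at most $1/\sqrt2$.
The covariance matrix of all coordinates is therefore $\Sigma_0+E$, where $\Sigma_0$ is block diagonal with $cI\le\Sigma_0\le6C_0^2I$, and $E$ contains the covariances between different indices.
The normalising lengths are at least $r_i$ for the index $i$, and at most $2^{-g}r_i$ for any later index.
Hence \eqref{eq:decor} gives $\norm E_{\mathrm{op}}\le Cn2^{-\alpha g}$.

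Let $\phi_s$ be the centred Gaussian density with covariance $\Sigma_s\coloneqq\Sigma_0+sE$, $s\in[0,1]$.
For $g\ge Cn$ we have $cI\le\Sigma_s\le7C_0^2I$.
Moreover, $2\partial_s\phi_s(u)=\phi_s(u)\bigl(u^\top\Sigma_s^{-1}E\Sigma_s^{-1}u-\operatorname{tr}(\Sigma_s^{-1}E)\bigr)$.
Since $\lambda_0^2=9C_0^2$, it follows that
\begin{equation*}
\abs{\phi_1(u)-\phi_0(u)}\le C^n2^{-\alpha g}\exp\bigl(-\abs u^2/(2\lambda_0^2)\bigr).
\end{equation*}
In the original variables, the exponential times the Jacobian is at most $C^n$ times the product of the weights.
Thus
\begin{equation}\label{eq:factorise}
\abs[\Big]{\E\Bigl[\prod_iF_i^{e_i}\Bigr]-\prod_i\E[F_i^{e_i}]}\le C^n2^{-\alpha g}\,\theta^{e_1+\dots+e_n}.
\end{equation}
For a single index the density is at most $C$ times the weight, so $\E[F_i^2]\le C\theta^2$.
Since $r_i\le\rho'$ and $\abs{y'-y}\le\rho'$, we also have $\E[F_i]\ge c\theta$.
Hence there are constants $a,c_1>0$ with $\E[(1-aF_i/\theta)^2]\le e^{-c_1}$ for every $i$.
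Expanding the product and using \eqref{eq:factorise}, we obtain, for $g\ge Cn$,
\begin{equation*}
\E\Bigl[\prod_{i=1}^n(1-aF_i/\theta)^2\Bigr]\le e^{-c_1n}+C^n2^{-\alpha g}\le2e^{-c_1n}.
\end{equation*}
If $c$ is small, the product is at least $e^{-c_1n/2}$ on $\{\max_iF_i\le c\theta\}$.
Markov's inequality completes the proof.
\end{proof}

\begin{lemma}\label{lem:gamma}
We have $\Gamma_1\le C$.
\end{lemma}

\begin{proof}
It suffices to show that
\begin{equation}\label{eq:recursion}
\Gamma_p\le Cp^6+2^{-7}\Gamma_{2p},\qquad p\ge1,
\end{equation}
for then \eqref{eq:apriori} gives $\Gamma_1\le2C+2^{-7j}\#T$ for every $j$.
Let $m\coloneqq\lceil C_1p^2\rceil$, where $C_1$ is a large constant on which the constants $c,C$ in Steps~1--4 do not depend.
Write $\Gamma\coloneqq\Gamma_p$ and $\theta\coloneqq\Gamma/m$.
We may assume that $\Gamma\ge m^3$, so that $\theta\ge m^2$.

\emph{Step 1: an almost extremal measure.}
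Choose $0\ne\nu\in\mathcal M_p$ with $\En(\nu)\ge\frac9{16}\Gamma\abs\nu$, and let $\nu'$ be its restriction to $\{K\nu>4\Gamma\}$.
Then $4\Gamma\abs{\nu'}\le\En(\nu,\nu')\le\Gamma(\abs\nu\abs{\nu'})^{1/2}$, so $\En(\nu')\le\Gamma\abs{\nu'}\le\Gamma\abs\nu/16$.
We replace $\nu$ by $\nu-\nu'$.
By the triangle inequality for $\En^{1/2}$, the new measure is nonzero and has $\En(\nu)\ge\Gamma\abs\nu/4$.
Since $\Gamma$ is large, Lemma~\ref{lem:energy} yields
\begin{equation}\label{eq:extremal}
\int U_1\nu\,\dd\nu\ge c\Gamma\abs\nu,\qquad K\nu\le4\Gamma\quad\nu\text{-almost everywhere}.
\end{equation}

\emph{Step 2: orienting the pairs.}
Let $u_k(x)$ be the contribution to $K\nu(x)$ of those $t'$ with $k(t,t')=k$.
By Lemma~\ref{lem:basic}(c), $u_k\le C\sqrt p\le\theta$.
Define
\begin{equation*}
e(x,k)\coloneqq\inf\{l\ge k:u_k(x)+\dots+u_l(x)>2\theta\}\in\Z\cup\{\infty\}.
\end{equation*}
We call $x'$ a \emph{neighbour of $x$ at level $k$} if $k(t,t')=k$, $\abs{y'-y}\le\rho(t,t')$ and $e(x',k)\ge e(x,k)$.
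The last condition says that $x'$ accumulates potential no faster than $x$; it will provide \eqref{eq:block2}.
Let $w_k(x)$ be the contribution of these neighbours to $U_1\nu(x)$, so that $w_k\le Cu_k$.
In every pair contributing to the integral in \eqref{eq:extremal}, at least one point is a neighbour of the other.
Hence $\int\sum_kw_k\,\dd\nu\ge c\Gamma\abs\nu$, while $\sum_kw_k\le C\Gamma$ almost everywhere.
For a suitable $c$, it follows that
\begin{equation}\label{eq:S}
S\coloneqq\Bigl\{x:K\nu(x)\le4\Gamma,\ \sum_kw_k(x)\ge c\Gamma\Bigr\}\qquad\text{satisfies}\qquad\nu(S)\ge c\abs\nu .
\end{equation}

\emph{Step 3: blocks of levels.}
Fix $x\in S$.
Starting from the smallest level occurring in $T$, divide the levels into consecutive blocks, closing a block as soon as its sum of $u_k(x)$ reaches $\theta$.
There are at most $4m$ closed blocks, each with sum in $[\theta,2\theta]$, and a remainder with sum less than $\theta$.
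Each closed block contains at least $\theta/(C\sqrt p)\ge g\coloneqq m^{3/2}$ levels.
The sum of $w_k(x)$ is at most $C\theta$ over each block and at least $cm\theta$ in total.
It is therefore at least $c\theta$ for at least $cm$ closed blocks.
Retaining every second one of these, we obtain blocks $J_1<\dots<J_{n+1}$ with $cm\le n\le4m$ and at least $g$ levels between any two.

Put $r_i\coloneqq2^{-\max J_i}$, and let $\nu^i$ be the restriction of $\nu$ to the neighbours of $x$ at levels in $J_i$.
Then \eqref{eq:block1} holds with $b=C$.
If $x'$ is a neighbour at level $k\in J_i$, then $e(x',k)\ge e(x,k)>\max J_i$.
By Lemma~\ref{lem:basic}(c), the integral in \eqref{eq:block2} is thus at most
\begin{equation*}
\sum_{l=k}^{\max J_i}u_l(x')+C\sqrt p\le3\theta .
\end{equation*}
Let $A(z)\coloneqq\sum_{s\in T}\nu_s(z+X_s)$, a random function with integral $\abs\nu$.
Lemma~\ref{lem:blocks}, applied to $J_1,\dots,J_n$, shows that, outside an event of probability at most $2e^{-cm}$,
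\begin{equation}\label{eq:witness}
\max_{i\le n}\,(\gamma_{r_i}*A)(y-X_t)\ge c\theta .
\end{equation}
The last block is used differently.
Put $r(x)\coloneqq2^{1-\min J_{n+1}}\le2^{-g}r_n$.
Then
\begin{equation}\label{eq:lastblock}
K(\nu|_{Q(x)})(x)\ge c\theta,\qquad Q(x)\coloneqq\{x':\rho(t,t')\le r(x),\ \abs{y'-y}\le r(x)\}.
\end{equation}

\emph{Step 4: covering.}
We use the two shifted dyadic systems $\{2^{-k}([0,1)+j+(-1)^k\epsilon):j,k\in\Z\}$, $\epsilon\in\{0,1/3\}$.
Every interval shorter than $2^{-k}/3$ lies in an interval of length $2^{-k}$ from one of them.
Choosing one system for each coordinate of $\R^D\times\R$ gives $2^{D+1}$ systems of cells, where a cell of generation $k$ has side $2^{-\lfloor k/H\rfloor}$ in the first $D$ coordinates and $2^{-k}$ in the last.
Two cells of the same system are nested or disjoint, and $Q(x)$ lies in a cell $R(x)$ of some system with $2^{-k}=8r(x)$.
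Taking the first such system divides $S$ into $2^{D+1}$ Borel parts.

Let $S'$ be one of the parts.
The maximal cells $R$ among the $R(x)$, $x\in S'$, are disjoint and cover $S'$, and $Q(x)\subset R$ for every $x\in S'\cap R$.
By \eqref{eq:lastblock}, Lemma~\ref{lem:basic}(b) and $\En(\nu|_R)\le\Gamma\nu(R)$,
\begin{equation}\label{eq:fine}
\norm{h_{S'\cap R}}_{2p}\le C\,\Gamma_{2p}\Gamma\nu(R)/\theta^2=Cm^2\,\Gamma_{2p}\,\nu(R)/\Gamma .
\end{equation}
For each $R$, fix a point $x=(t,y)\in S'$ with $R(x)=R$.
Let $B_R$ be the event that \eqref{eq:witness} fails for this point, or that $\abs{(y'-X_{t'})-(y-X_t)}>r_n$ for some $x'\in R\cap(T\times\R)$.
Since $r(x)\le2^{-g}r_n$, the bound \eqref{eq:osc} gives $\Prob(B_R)\le4e^{-cm}$.

Recall that $\gamma_r(u+v)\le C\gamma_{2r}(u)$ for $\abs v\le r$.
Outside $B_R$, every $z$ counted by $h_{S'\cap R}$ therefore satisfies $\sup_{r>0}(\gamma_r*A)(z)\ge c\theta$.
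By the Hardy--Littlewood maximal theorem, the set of all $z$ with this property has measure at most $C\abs\nu/\theta$, for every realisation of $X$.
Hence
\begin{equation*}
h_{S'}\le C\abs\nu/\theta+\sum_R\one_{B_R}h_{S'\cap R}.
\end{equation*}
We take $L^p$ norms, use $\norm{\one_{B_R}h}_p\le\Prob(B_R)^{1/(2p)}\norm h_{2p}$ and \eqref{eq:fine}, and sum over the parts $S'$.
Together with \eqref{eq:S}, this gives
\begin{equation*}
c\abs\nu\le\nu(S)\le\norm{h_S}_p\le C\bigl(m+m^2e^{-cm/p}\Gamma_{2p}\bigr)\abs\nu/\Gamma .
\end{equation*}
Thus $\Gamma\le Cm+Cm^2e^{-cm/p}\Gamma_{2p}$.
If $C_1$ is large, the coefficient of $\Gamma_{2p}$ is at most $2^{-7}$ for every $p\ge1$, which proves \eqref{eq:recursion}.
\end{proof}

Lemma~\ref{lem:gamma} is an $L^2$ statement.
To reach every $p>1$ we need higher moments, and our hypotheses allow exact linear relations between the $X_t$.
The next lemma shows that such relations can occur only near a bounded number of points.

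\begin{lemma}\label{lem:virtual}
Let $t_1\in T$ and $j\geq1$, let $\mathcal H\subset L^2(\Prob)$ be a subspace of dimension at most $j$, and put $s_t\coloneqq\operatorname{dist}(X_t-X_{t_1},\mathcal H)$.
There is a map $w:T\to T$ which takes at most $C(j)$ values and satisfies $\norm{X_t-X_{w(t)}}_2\le4s_t$ for all $t$.
\end{lemma}

\begin{proof}
Go through $T$ in order of increasing $s_t$.
If a previously selected point $w$ satisfies $\norm{X_t-X_w}_2\le4s_t$, set $w(t)\coloneqq w$.
Otherwise select $t$ and set $w(t)\coloneqq t$.
The normalised increment between any two selected points has distance at most $1/2$ from $\mathcal H$, so its projection onto $\mathcal H$ has squared norm at least $3/4$.

Choose $\eta\in(0,1)$ with $C_0^3\eta^\alpha\le1/(3j)$.
Every finite subset of $\R^D$ is a union of $M=M(j)$ sets whose $\rho$-diameter is at most $\eta$ times its own.
Suppose that more than $M^{3j}$ points are selected.
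Passing repeatedly to the largest piece, we find $3j$ pairs of selected points whose distances are positive and decrease at least by the factor $\eta$ from one pair to the next.
By \eqref{eq:decor}, the Gram matrix of the corresponding normalised increments has norm at most $2$.
The squared norms of their projections onto $\mathcal H$ therefore sum to at most $2j<\frac34\cdot3j$, a contradiction.
\end{proof}

Let $\mathsf Q$ be the product of Lebesgue measure on $\R$ and the law of $X$.
For a nonnegative Borel function $F$ of $(z,X)$, put $P_tF(y)\coloneqq\E[F(y-X_t,X)]$.

\begin{lemma}\label{lem:flat}
For every $p\in(1,\infty)$,
$\norm[\big]{\max_{t\in T}P_tF(z+X_t)}_{L^p(\mathsf Q)}\le C(p)\norm F_{L^p(\mathsf Q)}$.
\end{lemma}

\begin{proof}
The bound is trivial for $p=\infty$.
By Marcinkiewicz interpolation, it suffices to prove the weak-type bound for $p=j/(j-1)$ and every integer $j\ge2$.
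By homogeneity, this is the inequality $\E[h_S]\le C(j)\norm F^p_{L^p(\mathsf Q)}$ for $S\coloneqq\{(t,y):P_tF(y)>1\}$.
The sections of $S$ have finite measure by Jensen's inequality, so $S$ carries some $\nu'\in\mathcal M_1$ with $\abs{\nu'}=\E[h_S]$.

We first make the potentials bounded, by a version of Frostman's maximum principle.
Lemmas~\ref{lem:energy} and~\ref{lem:gamma} give $\int U_a\nu'\,\dd\nu'\le Ca^3\abs{\nu'}$.
Hence, for a large constant $C_2$, the set
\begin{equation*}
S_0\coloneqq\{x\in S:U_a\nu'(x)\le C_2a^4\text{ for }a=1,3,9,\ldots\}
\end{equation*}
carries at least half the mass of $\nu'$.
Let $\nu\coloneqq\nu'|_{S_0}$, and fix such an $a$ and an arbitrary $x\in T\times\R$.
If the cone defining $U_a\nu(x)$ meets $S_0$, choose $x'$ in the intersection with $r\coloneqq\rho(t,t')$ minimal.
By Lemma~\ref{lem:basic}(c), the points $x''$ with $\rho(t,t'')<2r$ contribute at most $Ca$ to $U_a\nu(x)$.
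The other points of the cone satisfy $\frac12\le\rho(t',t'')/\rho(t,t'')\le\frac32$ and $\abs{y''-y'}\le3a\rho(t',t'')$, so they contribute at most $\frac32U_{3a}\nu'(x')$.
Thus $U_a\nu\le Ca^4$ everywhere.
Summing over $a$ against the Gaussian tails yields
\begin{equation}\label{eq:boundedpotential}
\sup_xK_\lambda\nu(x)\le C(\lambda)\qquad\text{for every }\lambda>0.
\end{equation}

Next we estimate the moments of $A_\lambda\coloneqq\sum_t\nu_t(z+\lambda X_t)$ in the manner of Kac.
We claim that
\begin{equation}\label{eq:kac}
\int A_\lambda^j\,\dd\mathsf Q\le C(j,\lambda)\int A_{2\lambda}^{j-1}\,\dd\mathsf Q,\qquad j\ge2 .
\end{equation}
The left-hand side is the sum over $t_1,\dots,t_j$ of $\int\E[\prod_{i\le j}\nu_{t_i}(y+\lambda(X_{t_i}-X_{t_1}))]\,\dd y$.
Fix $t_1,\dots,t_{j-1}$.
Let $\mathcal H$ be the span of the $X_{t_i}-X_{t_1}$, $i<j$, let $\zeta$ be an orthonormal basis of $\mathcal H$, and take $s_t$ and $w=w(t)$ from Lemma~\ref{lem:virtual}.
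With an independent standard normal $\xi$, we have the inequality of measures
\begin{equation}\label{eq:domination}
\mathcal L(\zeta,\,X_t-X_{t_1})\le C(j)\,\mathcal L\bigl(2\zeta,\ 2(X_w-X_{t_1})+\lambda_0\rho(t,w)\xi\bigr).
\end{equation}
Indeed, if $s_t=0$, then $w=t$, and the two laws are the images of $\mathcal L(\zeta)$ and $\mathcal L(2\zeta)$ under the same linear map.
If $s_t>0$, then the second covariance matrix dominates the first, by \eqref{eq:size} and $(u+v)^2\le2u^2+2v^2$.
Their determinants are $s_t^2$ and $4^{\dim\mathcal H}(4s_w^2+\lambda_0^2\rho(t,w)^2)\le C(j)s_t^2$, which gives \eqref{eq:domination}.

Applying \eqref{eq:domination} with $t=t_j$ replaces $\lambda$ by $2\lambda$ in the first $j-1$ factors.
After averaging over $\xi$, the last factor becomes $(\gamma_{\lambda\lambda_0\rho(t,w)}*\nu_t)(y+2\lambda(X_w-X_{t_1}))$.
The sum of these last factors over all $t$ with a given value of $w$ is at most $\sup K_{\lambda\lambda_0}\nu$.
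Since $w$ takes at most $C(j)$ values, \eqref{eq:boundedpotential} proves \eqref{eq:kac}.

As $\int A_\lambda\,\dd\mathsf Q=\abs\nu$ for every $\lambda$, induction gives $\int A_1^j\,\dd\mathsf Q\le C(j)\abs\nu$.
Since $\nu$ is carried by $S$,
\begin{equation*}
\abs\nu\le\int P_tF(y)\,\nu(\dd x)=\int FA_1\,\dd\mathsf Q\le C(j)\norm F_{L^p(\mathsf Q)}\abs\nu^{1/j}.
\end{equation*}
Hence $\E[h_S]\le2\abs\nu\le C(j)\norm F_{L^p(\mathsf Q)}^p$.
\end{proof}

We now return to Gaussian factors.

\begin{theorem}\label{thm:maximal}
Let $V\subset\Lambda^2\setminus\{0\}$ be compact and doubling.
Suppose that, for some $C<\infty$ and $\alpha\in(0,1)$,
\begin{equation}\label{eq:hypothesis}
\abs{\langle f_1-f_2,f_3-f_4\rangle}\le C\norm{f_1-f_2}^{1+\alpha}\norm{f_3-f_4}^{1-\alpha},\qquad f_1,f_2\in V,\quad f_3,f_4\in V\cup\{0\}.
\end{equation}
Then, for all $p\in(1,\infty)$, $R>0$, $G\in L^p(\Prob)$ and countable $T\subset V$,
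\begin{equation}\label{eq:doob}
\E\Bigl[\sup_{f\in T}\,\abs{m_{\I(f)}}^p\,\one_{\{\abs{\I(f)}\le R\}}\Bigr]\le C(V,p,R)\,\E[\abs G^p].
\end{equation}
Moreover, $f\mapsto m_{\I(f)}$ and $f\mapsto\mu_{\I(f)}$ have modifications which are continuous on $V$, the latter for the weak topology.
\end{theorem}

\begin{proof}
For any chain $f_0,\dots,f_n$ in $V$, expanding $\norm{f_n-f_0}^2=\sum_i\langle f_i-f_{i-1},f_n-f_0\rangle$ and using \eqref{eq:hypothesis} gives
\begin{equation*}
\norm{f_n-f_0}^{1+\alpha}\le C\sum_i\norm{f_i-f_{i-1}}^{1+\alpha}.
\end{equation*}
The infimum of these sums over all chains from $f$ to $f'$ is thus a doubling metric $\varrho$ comparable to $\norm{f-f'}^{1+\alpha}$; compare \citet{TW}.
By the theorem of \citet{Assouad}, $(V,\varrho^\beta)$ admits a bi-Lipschitz embedding into some $\R^D$ for every $\beta\in(0,1)$.
Taking $\beta=(1+\alpha/2)/(1+\alpha)$, we may identify $V$ with a subset of $\R^D$ on which $\norm{f-f'}$ is comparable to $\rho(f,f')$, with $H=(1+\alpha/2)^{-1}$.

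By compactness and monotone convergence, it suffices to prove \eqref{eq:doob} for finite sets $T$ in a small neighbourhood of a given $f_*\in V$.
Put $u\coloneqq f_*/\norm{f_*}$, $\ell(f)\coloneqq\langle f,u\rangle$, $Z\coloneqq\I(u)$ and $X_f\coloneqq\I(f/\ell(f)-u)$.
Then $X$ is independent of $Z$, and $Z+X_f=\I(f)/\ell(f)$.
By \eqref{eq:hypothesis} with $f_3=f_*$ and $f_4=0$,
\begin{equation*}
\frac f{\ell(f)}-\frac{f'}{\ell(f')}=\frac{f-f'}{\ell(f)}+\Bigl(\frac1{\ell(f)}-\frac1{\ell(f')}\Bigr)f',\qquad
\abs[\Big]{\frac1{\ell(f)}-\frac1{\ell(f')}}\le C\norm{f-f'}^{1+\alpha}.
\end{equation*}
On a small neighbourhood this gives \eqref{eq:size}.
Expanding the inner product of two such differences and using \eqref{eq:hypothesis} again gives \eqref{eq:decor}.

We may assume that $G\ge0$ and, by the tower property, that $G=g(Z,X)$.
Put $F(z,X)\coloneqq g(z,X)\gamma_1(z)$, so that $\norm F_{L^p(\mathsf Q)}\le\norm G_p$.
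Bayes' formula reads
\begin{equation}\label{eq:bayes}
\E[G\mid Z+X_f=y]=P_fF(y)/\gamma_s(y),\qquad s^2=1+\Var(X_f).
\end{equation}
The denominator is bounded away from zero on $\{\abs{\I(f)}\le R\}$, and the law of $(Z,X)$ is at most $\mathsf Q$.
Hence Lemma~\ref{lem:flat} implies \eqref{eq:doob}.

Since $V$ is compact and doubling, Dudley's criterion provides a continuous, and hence bounded, modification of $\I$ on $V$.
For $h\in\Lambda^2$ and $a\coloneqq\langle h,f\rangle/\norm f^2$,
\begin{equation*}
\E[e^{i\I(h)}\mid\I(f)]=\exp\bigl(ia\I(f)-\norm{h-af}^2/2\bigr),
\end{equation*}
which is continuous in $f$.
As in the proof of \citet[Theorem~3.4]{AC}, uniqueness of Fourier transforms shows that the variables $\cos\I(h)$ and $\sin\I(h)$ span a dense subspace of $L^p(\sigma(\I))$.
Let $G_n$ in this span converge to $\E[G\mid\sigma(\I)]$.
By \eqref{eq:doob} for a dense set $T$ and large $R$, the continuous processes $f\mapsto\E[G_n\mid\I(f)]$ form a Cauchy sequence in probability in $C(V)$.
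Their limit is a continuous modification of $m_{\I(f)}$.

Finally, apply this to $\abs G$ and to $\psi_j(G)$, where $(\psi_j)$ is a sequence of bounded continuous functions which separates probability measures on $\R$.
Almost surely, the family $(\mu_{\I(f)})_{f\in T}$ has bounded first moments, and each map $f\mapsto\int\psi_j\,\dd\mu_{\I(f)}$ extends continuously from $T$ to $V$.
By tightness, $\mu_{\I(f)}$ extends to a weakly continuous map on $V$.
Its integrals against the $\psi_j$ show that it is a modification.
\end{proof}

\begin{remark}
The continuity assertion fails for $p=1$ whenever $V$ contains infinitely many pairwise non-collinear elements.
After the above normalisation, these give factors $Y_i=Z+X_i$ with distinct $X_i$ and $\norm{X_i}_2\le1$.
For an integer $L\ge5$ and $\varepsilon\in(0,1)$, put $E\coloneqq\{\max_{i\le L}\abs{X_i}\le\varepsilon\}$, $I_a\coloneqq[-a\varepsilon,a\varepsilon]+L\varepsilon\Z$ and $G\coloneqq L\one_E\one_{I_2}(Z)/\Prob(E)$.
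By \eqref{eq:bayes}, $m_{Y_i}\ge e^{-2}L$ on $E_i\coloneqq\{Y_i\in I_1\cap[-1,1]\}$.
As $\varepsilon\to0$, we have $\E[G]\to4$ and $\lim\Prob(E_i)\in[1/L,2/L]$.
For $i\ne j$ the pair $(Y_i,Y_j)$ has a density, so $\lim\Prob(E_i\cap E_j)\le4/L^2$.
The second moment method gives $\Prob(\bigcup_{i\le L}E_i)\ge1/7$ for small $\varepsilon$.
Since $L$ is arbitrary, $\sup_i\abs{m_{Y_i}}$ is not bounded in probability on the unit ball of $L^1$.
By Banach's principle, it is infinite with positive probability for some $G\in L^1$.
\end{remark}

\section{Applications to stationary and fractional factors}\label{sec:applications}
For fields with a spectral representation, hypothesis \eqref{eq:hypothesis} follows from a comparison of the increments over $t$ and $2t$.

\begin{lemma}\label{lem:spectral}
Let $\Delta$ be a measure on $\R^N$ for which $d(t)^2\coloneqq\int\abs{1-e^{it\cdot\xi}}^2\,\Delta(\dd\xi)$ is finite for all $t$, and let $g\in L^2(\Delta)$ satisfy $\abs g\le2$.
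Let $\kappa\in[1,2)$ and $\alpha\coloneqq\frac12\log_2(2/\kappa)$.
If $d(2^Jt)\le\kappa^Jd(t)$ for every integer $J\ge0$ with $4^Jd(t)\le\norm g$, then
\begin{equation*}
\int\abs{1-e^{it\cdot\xi}}\,\abs{g(\xi)}\,\Delta(\dd\xi)\le6\,d(t)^{1+\alpha}\norm g^{1-\alpha}.
\end{equation*}
\end{lemma}

\begin{proof}
If $d(t)=0$ or $\norm g\le d(t)$, the Cauchy--Schwarz inequality suffices.
Otherwise choose $J$ with $4^J\le\norm g/d(t)<4^{J+1}$.
The set on which $\abs{1-e^{it\cdot\xi}}>2^{-J}$ contributes at most $2^{J+1}d(t)^2\le2d(t)^{3/2}\norm g^{1/2}$.
On its complement, $\abs{1-e^{it\cdot\xi}}\le\frac\pi22^{-J}\abs{1-e^{i2^Jt\cdot\xi}}$.
The complement therefore contributes at most
\begin{equation*}
\tfrac\pi22^{-J}d(2^Jt)\norm g\le\tfrac\pi24^{-J\alpha}d(t)\norm g\le\tfrac\pi24^\alpha d(t)^{1+\alpha}\norm g^{1-\alpha}.
\end{equation*}
Since $\alpha\le1/2$, the claim follows.
\end{proof}

\subsection{Stationary fields}
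Let $Y_t=\I(f_t)$, $t\in\R^N$, be a stationary and $L^2$-continuous field of factors with unit variance, and put $d(t)\coloneqq\norm{Y_t-Y_0}_2$.
We assume that $d(t)>0$ for all small $t\ne0$.
This only excludes fields which are constant in some direction, for which $N$ can be reduced.

\begin{theorem}\label{thm:stationary}
The following statements are equivalent.
\begin{enumerate}[(a)]
\item For every $p>1$ and $G\in L^p(\Prob)$, the processes $t\mapsto m_{Y_t}$ and $t\mapsto\mu_{Y_t}$ have continuous modifications.
\item For every event $B$, the process $t\mapsto\Prob(B\mid Y_t)$ has a continuous modification.
\item The unit ball of $\R^N$ is doubling for the pseudometric $d(s-t)$, and
\begin{equation}\label{eq:rough}
\limsup_{t\to0}\frac{d(2t)}{d(t)}<2 .
\end{equation}
\end{enumerate}
If they fail, then for every $\varepsilon\in(0,1)$ there are an event $B$ with $\Prob(B)<\varepsilon$ and a countable set $T\subset\R^N$ such that, almost surely,
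\begin{equation}\label{eq:wild}
\sup_{t\in T\cap O}\Prob(B\mid Y_t)=1\qquad\text{for every nonempty open }O\subset\R^N.
\end{equation}
\end{theorem}

\begin{proof}
Assume (c), and let $\Delta$ be the spectral measure, so that $f_t$ corresponds isometrically to $e^{it\cdot\xi}\in L^2(\Delta)$.
The support of $\Delta$ spans $\R^N$, since otherwise $d$ would vanish on a line.
Hence $d(t)\ge c\abs t$ for small $t$.
Choose $\kappa\in[1,2)$ and $t_0>0$ with $d(2t)\le\kappa d(t)$ for $\abs t\le t_0$.
If $t$ is small and $4^Jd(t)\le2$, then $2^J\abs t\le C\abs t^{1/2}\le t_0$, and so $d(2^Jt)\le\kappa^Jd(t)$.
Lemma~\ref{lem:spectral}, with $g=e^{is\cdot\xi}-e^{is'\cdot\xi}$ or $g=e^{is\cdot\xi}$, now shows that the image of every small closed ball under $t\mapsto f_t$ satisfies \eqref{eq:hypothesis}.
This image is compact and doubling, so Theorem~\ref{thm:maximal} provides continuous modifications on each such ball.
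They agree almost surely on the overlaps of a countable cover by interiors of such balls, which proves (a).
Clearly (a) implies (b).

Now suppose that (c) fails, and fix $\delta\in(0,1)$ and $s\in\R^N$.
We construct parameters tending to $s$ to which Lemma~\ref{lem:transfer} applies, with $m$ taken from Lemma~\ref{lem:singular}.
Its covariance hypothesis will be automatic, because $\Cov(Y_{t'}-Y_t,Y_t)=-d(t'-t)^2/2$.

Suppose first that \eqref{eq:rough} fails.
As $d(2t)\le2d(t)$, there are $t_n\to0$ with $d(2t_n)/d(t_n)\to2$.
Put $r_n\coloneqq d(t_n)$ and $e_i^n\coloneqq(Y_{s+(i+1)t_n}-Y_{s+it_n})/r_n$.
These variables have unit variance, and the parallelogram law gives
\begin{equation*}
\norm{e_{i+1}^n-e_i^n}_2^2=4-d(2t_n)^2/d(t_n)^2\to0 .
\end{equation*}
Hence $((Y_{s+it_n}-Y_s)/r_n)_{\abs i\le m}$ converges in law to $(iW)_{\abs i\le m}$.

Suppose next that the unit ball is not doubling.
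By stationarity, neither is the ball of radius $1/n$ around $s$.
It therefore contains arbitrarily large finite sets whose mutual $d$-distances are positive and agree up to a factor $4$.
By Ramsey's theorem, it contains points $t_0^n,\dots,t_m^n$ whose mutual distances agree up to a factor $1+1/n$.
With $r_n\coloneqq d(t_1^n-t_0^n)/\sqrt2\to0$, the vector $((Y_{t_i^n}-Y_{t_0^n})/r_n)_{1\le i\le m}$ converges in law to $(W_i-W_0)_{1\le i\le m}$.

Let $(O_k)_{k\ge1}$ list each ball with rational centre and radius infinitely often.
In either case, Lemma~\ref{lem:transfer} yields events $B_k$ and finite sets $T_k\subset O_k$ with $\Prob(B_k)<\varepsilon2^{-k}$ and $\E[\max_{t\in T_k}\Prob(B_k\mid Y_t)]>1-\varepsilon2^{-k}$.
Then $B\coloneqq\bigcup_kB_k$ and $T\coloneqq\bigcup_kT_k$ satisfy \eqref{eq:wild}.
A continuous modification of $\Prob(B\mid Y_t)$ would be identically one, although its mean is less than $\varepsilon$.
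Thus (b) fails.
\end{proof}

\begin{example}
Let $N=1$, and let $d$ be regularly varying at zero with index $H$, which necessarily lies in $[0,1]$.
Since $d(2t)/d(t)\to2^H$, condition \eqref{eq:rough} holds exactly when $H<1$.
If $H>0$, then $d$ is equivalent to an increasing regularly varying function, and cutting intervals into a fixed number of equal pieces verifies the doubling condition.
If $H=0$, the points $t,2t,\dots,mt$ are asymptotically equidistant as $t\to0$, for every $m$, so doubling fails.
The statements of Theorem~\ref{thm:stationary} therefore hold if and only if $0<H<1$.
\end{example}

\subsection{Fractional Brownian motion and lacunary series}

\begin{example}
Let $B^H$ be a fractional Brownian motion on $\R^N$ with $H\in(0,1)$.
Then $B_t^H$ corresponds to $e^{it\cdot\xi}-1$ in $L^2(c\abs\xi^{-N-2H}\dd\xi)$, and $d(2t)=2^Hd(t)$ for all $t$.
By Lemma~\ref{lem:spectral}, Theorem~\ref{thm:maximal} applies to the factors $B_t^H$ for $t$ in a compact subset of $\R^N\setminus\{0\}$.
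Thus $t\mapsto\E[G\mid B_t^H]$ has a continuous modification on $\R^N\setminus\{0\}$ for every $G\in L^p$, $p>1$.
The theorem also applies to $Z+B_t^H$ on every compact set, where $Z$ is an independent standard normal factor.
Together with Example~\ref{ex:linear}, this proves the claims made in the introduction about $Z+B^H_{1/n}$.
\end{example}

\begin{example}
Let $H\in(0,1)$, let $\xi_k,\eta_k$ be independent standard normal factors, and put
\begin{equation*}
Y_t\coloneqq(1-4^{-H})^{1/2}\sum_{k\ge0}2^{-kH}\bigl(\xi_k\cos2^kt+\eta_k\sin2^kt\bigr).
\end{equation*}
Here $d(t)$ is comparable to $\abs t^H$ near zero, and shifting the summation index gives $d(2t)\le2^Hd(t)$.
Hence statement (c) of Theorem~\ref{thm:stationary} holds.
On the other hand, a nonzero lacunary Fourier series cannot vanish on an interval, so the whole path of $Y$ is determined by its restriction to any interval.
Pathwise continuity of conditioning thus does not require any fresh randomness in the future of the process.
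\end{example}

\section{Conclusion}\label{sec:conclusion}
Mean-square stability of conditioning on a scalar Gaussian factor holds along every sequence with a nonzero limit, whereas almost sure stability depends on the geometry of the set of factors.
For stationary fields we have characterised it by two conditions on the covariance, and shown that it holds either for all payoffs in $L^p$, $p>1$, or not even for all digital payoffs.

Several questions are left open.
For non-stationary families there is a gap between the sufficient condition of Theorem~\ref{thm:maximal} and the obstructions of Section~\ref{sec:setting}.
We have not treated vector-valued factors, and we have not determined when the localisation in \eqref{eq:doob} can be removed.

\end{document}
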